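# IMPLICIT HESSIAN DESCENT: WHAT MANO GAINS FROM SOFT MANIFOLD CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Mano optimizer moves each neuron tangentially to a sphere but never retracts it. Why this soft constraint should help has remained open. We prove that it gives Mano the power of a second-order method. In high dimension, and under nondegenerate Gaussian gradient noise, Mano lowers the loss at least as fast as a semidefinite program that optimizes the step covariance against the Hessian, with one constraint per neuron. The theorem includes momentum and weight decay, needs no gradient-alignment assumption, and has polynomial, dimension-free constants. It holds for every smooth loss under a fixed orientation, and under row–column rotation as long as the neurons remain balanced. As a consequence, Mano with layer-wise learning rates attains the algorithmic threshold of every finite multi-species spherical spin glass mixture without external field. For one layer, a constant learning rate suffices. Mano also attains the Montanari–Subag threshold for random nonlinear equations without linear terms.

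## 1 INTRODUCTION

Large models are trained with first-order optimizers because curvature is expensive to compute. Most guarantees for these optimizers say that some gradient becomes small. On a nonconvex loss, this says little about the loss value that training reaches.

Mano (Anonymous, 2026) makes this gap concrete. It projects momentum onto the tangent space of each neuron, normalizes the result, and alternates between rows and columns. Unlike classical Riemannian methods, it does not return the weights to a manifold. Its authors report better language-model losses than AdamW and Muon, and they attribute the weakness of classical manifold methods to hard constraints. They leave two questions open: why the neuron-wise geometry is effective, and how to analyze it with momentum and rotation.

We start from an identity in their Appendix E. Each step is orthogonal to the weights, so the weight norm follows a schedule that does not depend on the gradients. Orthogonal steps along such a schedule also define Hessian descent (Subag, 2021), which is optimal among Lipschitz algorithms on spherical spin glasses. Hessian descent selects its steps from the bottom of the Hessian spectrum, whereas a noisy Mano step is almost blind to curvature. We show that Mano nevertheless obtains the same decrease. Our contributions are as follows:

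- **A guarantee on the loss.** Along its trajectory, Mano matches a neuron-wise semidefinite program in the Hessian (Theorem 1). The loss need not be random, convex, or symmetric.
- **Optimality on spin glasses.** Mano reaches the threshold of Huang & Sellke (2023a) for all finite multi-species mixtures without external field, in a dimension-free number of steps (Theorem 2). The algorithms previously shown to do so were designed for these models.
- **Random interpolation problems.** Mano reaches the threshold of Montanari & Subag (2023) for nonlinear least squares (Theorem 3).

Theorems 2 and 3 cover the rotating algorithm and assume nothing about its trajectory.

## 2 PRELIMINARIES

The parameter $W=(W^1,\dots,W^m)$ consists of a fixed number of matrices, called layers, with $N$ entries in total. We let $N\to\infty$ with every row and column length much larger than $\log N$. The phrase "with high probability" (w.h.p.) and the symbol $o(1)$ refer to this limit.

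We use $\langle X,Y\rangle=N^{-1}\sum_jX_jY_j$, its norm $\|X\|$, and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. Gradients and Hessians are taken in this inner product. For a symmetric operator $A$, write $A_-=\max(-A,0)$.

A *block* $b$ is a row or a column of a layer. Inner products within a block are normalized by its length, so $|X_b|$ is a root mean square. Let $\operatorname{avg}_b$ denote the length-weighted average over the blocks of one orientation. Then $\|X\|^2=\operatorname{avg}_b|X_b|^2$.

A centered random step with covariance $\eta^2\Sigma$ changes a smooth loss, in expectation and to second order, by $\frac{\eta^2}2\operatorname{tr}(\nabla^2f\,\Sigma)$. Hessian descent exploits this by concentrating $\Sigma$ on directions of negative curvature.

## 3 METHODOLOGY

### 3.1 Mano with Stochastic Gradients

Let $\zeta_t$ be independent standard Gaussian vectors. The orientation $k_t$ is either fixed or alternates between rows and columns. For blocks $b$ of orientation $k_t$, Mano computes

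$$
\begin{cases}
M_t=\mu M_{t-1}+\nabla f(W_t)+S(W_t)\zeta_t,\\
V_{t,b}=P_{t,b}M_{t,b}/|P_{t,b}M_{t,b}|,\\
W_{t+1}=\sqrt{1-\omega\eta^2}\,W_t-\eta DV_t.
\end{cases}\tag{1}
$$

Here $P_{t,b}$ projects orthogonally to $W_{t,b}$, the operator $D$ multiplies layer $i$ by $d_i$, and $\omega$ parametrizes weight decay. We write $d_b=d_i$ for a block of layer $i$. Up to naming the hyperparameters, this is Algorithm 1 of Anonymous (2026). Every active block satisfies

$$
|W_{t+1,b}|^2-|W_{t,b}|^2=\eta^2\big(d_b^2-\omega|W_{t,b}|^2\big).\tag{2}
$$

A block is *in use* if its orientation occurs. We assume the following for some $L\ge2$ independent of $N$.

- **(A1) Smoothness.** On a convex set containing the iterates, $f$ and the operator norms of its first three derivatives are bounded by $L$.
- **(A2) Noise.** The symmetric operator $S(W)$ satisfies $L^{-1}I\preceq S\preceq LI$ and is $L$-Lipschitz in operator norm. Let $\sigma_b(W)^2$ be the mean diagonal entry of $S(W)^2$ on $b$. Under rotation only, $\sigma_b$ is constant within each layer.
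- **(A3) Hyperparameters.** We have $0\le\mu\le1-1/L$, $d_i\in[1/L,L]$, $\omega\in[0,L]$ and $\|M_{-1}\|\le L$. The number of steps is $T\le L/\eta^2$.
- **(A4) Balance.** W.h.p., $1/L\le|W_{t,b}|\le L$ and $|V_{t,b}|\le L$ at all steps, for all blocks in use.

For a fixed orientation, (A4) is only a condition on the initialization. If the bounds on $|W_{0,b}|$ hold, Equation 2 gives (A4) with $L^2$ in place of $L$.

### 3.2 The Neuron-Wise Semidefinite Program

For $B\ge1$, define

$$
\kappa_B(W)=\min_{0\preceq\Sigma\preceq BI}\Big\{\operatorname{tr}\big(\nabla^2f(W)\Sigma\big):\ \operatorname*{mean}_{j\in b}\Sigma_{jj}=d_b^2-\omega|W_b|^2\ \text{ for all $b$ in use}\Big\},\tag{3}
$$

with $\min\emptyset=+\infty$. This is the best Hessian-aware step covariance that gives each neuron the norm increment in Equation 2. The cap $B$ makes the step spread over a positive fraction of all directions, and this fraction may be arbitrarily small.

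For a fixed orientation, Equation 3 is a capped block version of the program of Goemans & Williamson (1995). Under rotation, both row and column sums of the array of variances are prescribed.

### 3.3 Theoretical Analysis

**Theorem 1 (Implicit Hessian Descent).** *There is a universal constant $C$ with the following property. Assume (A1)–(A4), and let $B\ge1$, $\varepsilon\in(0,1)$ and $0<\eta\le(\varepsilon/(LB))^C$ be independent of $N$. Then, w.h.p.,*

$$
f(W_T)\le f(W_0)+\frac{\eta^2}{2}\sum_{t<T}\kappa_B(W_t)+\varepsilon.\tag{4}
$$

The sum may have order $\eta^{-2}$ terms, so it describes a change of order one in the loss. The program depends on neither the momentum coefficient nor the noise covariance. The factor $1/2$ is sharp, as $f(W)=-\|W\|^2/2$ shows. The proof is in Appendix A.

**Mechanism.** The radial derivative of each neuron acts as a Lagrange multiplier. Noise raises the loss, and the tangential gradient that it creates lowers the loss again. In stable directions, the decrease cancels the increase. In unstable directions, the decrease is much larger. What remains is the work done by the multipliers as the norms grow, minus a large multiple of the negative curvature. This is the dual objective of Equation 3.

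**The role of the soft constraint.** The right-hand sides of the constraints in Equation 3 are the growth rates of the squared neuron norms. If the norms cannot grow, only $\Sigma=0$ is feasible. The gain in Theorem 1 therefore comes from the part of the step that a retraction discards.

## 4 RANDOM LANDSCAPES

We now evaluate Mano on two families with known algorithmic benchmarks. The proofs are in Appendix B.

### 4.1 Setup

Fix any $\mu\in[0,1)$ and any $\sigma>0$, and take $S=\sigma I$ and $M_{-1}=0$. The layers of $W_0$ are uniform on spheres, independently of each other and of the loss. The orientation may be row-wise, column-wise, or rotating.

### 4.2 Multi-Species Spin Glasses

Let layer $i$ contain a fraction $\pi_i>0$ of the entries. Let $\xi$ be a polynomial in $m$ variables with nonnegative coefficients and no terms of degree below two. The loss is the centered Gaussian polynomial with

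$$
\mathbb E f(W)f(\widetilde W)=N^{-1}\xi\big(\langle W^1,\widetilde W^1\rangle,\dots,\langle W^m,\widetilde W^m\rangle\big),
$$

where each inner product is normalized within its layer. For $q,w\ge0$ and an increasing path $\Phi$, put

$$
\mathfrak a(q,w)=\sum_i\sqrt{\pi_iw_i\,(\nabla^2\xi(q)w)_i},\qquad \mathbb A(\Phi)=\int\mathfrak a(\Phi,\Phi').
$$

Let $\mathsf{ALG}$ be the supremum of $\mathbb A$ over increasing $C^1$ paths from $(0,\dots,0)$ to $(1,\dots,1)$. Consider algorithms whose output lies in the product of unit balls and is $O(1)$-Lipschitz in the Gaussian coefficients, in unnormalized Euclidean norms. Such algorithms reach $f\le-\mathsf{ALG}-\varepsilon$ only with exponentially small probability (Huang & Sellke, 2023a, Theorem 1 and Equation 1.8).

A *schedule* has finitely many stages. Stage $j$ lasts $\lfloor s_j/\eta^2\rfloor$ steps and uses constant $D$ and $\omega$. As $\eta\to0$, the squared layer norms follow the path $\Phi_i'=d_i^2-\omega\Phi_i$.

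**Theorem 2 (Mano Attains the Algorithmic Threshold).** *Fix an initialization radius for each layer and a schedule whose path stays in $(0,1)^m$ with all $\Phi_i'>0$. For every $\varepsilon>0$ and all sufficiently small $\eta$, independent of $N$, w.h.p.*

$$
f(W_T)\le-\mathbb A(\Phi)+\varepsilon.
$$

*Consequently, for every $\varepsilon>0$, some choice of radii and schedule gives $f(W_T)\le-\mathsf{ALG}+\varepsilon$.*

For one layer, $\mathbb A(\Phi)=\int\sqrt{\xi''(q)}\,dq$ depends only on the endpoints. A small initialization and a small constant learning rate then suffice for every mixture. With several layers, the learning-rate ratios select the path and must be chosen using $\xi$.

### 4.3 Random Nonlinear Equations

Take one layer and $\alpha\in(0,1)$. Now let $\xi$ be a polynomial with nonnegative coefficients, $\xi(0)>0$ and $\xi'(0)=0$. Let $F_1,\dots,F_{\lfloor\alpha N\rfloor}$ be independent centered Gaussian polynomials with covariance $\xi(\langle W,\widetilde W\rangle)$, and set $f=\frac1{2N}\sum_jF_j^2$. Define

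$$
e(q,y)=\sup_{v>0}\Big[-\frac1v+\frac{\alpha\xi'(q)}{1+\xi'(q)v}-2y\xi''(q)v\Big],\qquad y'(q)=\tfrac12e(q,y(q)),\quad y(0)=\tfrac12\alpha\xi(0).\tag{5}
$$

Then $y(1)/\alpha$ is the threshold energy $u_{\rm alg}$ of Montanari & Subag (2023, Equations 20–24).

**Theorem 3 (Random Interpolation).** *Take $D=I$ and $\omega\in[0,1)$, and stop at the last $T$ with $\|W_T\|\le1$. For every $\varepsilon>0$, if $\|W_0\|>0$ and then $\eta$ are sufficiently small, independently of $N$, then $f(W_T)\le y(1)+\varepsilon$ w.h.p.*

In particular, Mano finds approximate solutions whenever $u_{\rm alg}=0$.

## 5 RELATED WORK

**Manifold optimizers.** Anonymous (2026) proves stationarity for Mano without momentum, weight decay, or rotation, under an alignment assumption. A row-wise design is also studied as Nora (Yuan et al., 2026). An et al. (2026) prove first-order stationarity for a hard-constrained matrix optimizer. Kosson et al. (2024) study the balance between norm growth and weight decay. Theorem 1 concerns the loss gained while the norms grow.

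**Optimal algorithms on random landscapes.** Orthogonal Hessian steps are due to Subag (2021), as is the uniform spectral argument used in Appendix B.2. Huang & Sellke (2023b) attain the multi-species threshold by message passing. Montanari & Subag (2023) implement Hessian descent with a first-order oracle, outline a matching hardness proof, and observe numerically that SGD is nearly optimal. Steps with capped covariance appear in the high-entropy step processes of Sandhu & Shi (2024).

**Noisy gradient dynamics.** Noise is known to help escape saddle points (Jin et al., 2021). The closest analysis to ours is Sellke (2024). He proves that low-temperature Langevin dynamics on a fixed sphere reaches the threshold for pure models, including pure multi-species models, and notes that this is not expected for general mixtures. Lang et al. (2026) predict that fixed-sphere gradient flow misses the threshold for mixtures of two degrees that are both at least three. We borrow Sellke's idea of comparing with an Ornstein–Uhlenbeck process on short windows. We use that process only as a test vector, which allows neuron-wise normalization and gives polynomial constants. Lemma 6 is related to the fluctuation–dissipation relations of Yaida (2019).

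## 6 CONCLUSION

**Limitations.** We require nondegenerate Gaussian noise and take the width to infinity at a fixed small learning rate. For general losses, rotation requires (A4) and equal noise levels across the blocks of a layer. Equation 3 ignores negative curvature confined to $o(N)$ directions and gives no information while norms shrink. We prove no comparison with AdamW or Muon on language models.

**Summary.** Mano's unretracted tangent steps turn norm growth into a decrease of the loss that matches a neuron-wise semidefinite program. This is enough to reach the algorithmic thresholds of two standard families of nonconvex problems, using one stochastic gradient per step and one momentum buffer.

## A PROOF OF IMPLICIT HESSIAN DESCENT

### A.1 Dual Form and Conventions

Write $G_t=\nabla f(W_t)$, $H_t=\nabla^2f(W_t)$ and $S_t=S(W_t)$. For an orientation $k$, let $\Lambda_t^k$ multiply block $b$ by

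$$
\lambda_{t,b}=\langle G_{t,b},W_{t,b}\rangle/|W_{t,b}|^2 .
$$

The tangential gradient is $g_t^k=G_t-\Lambda_t^kW_t$. We omit $k$ when $k=k_t$. Let $\bar\Lambda_t$ be the average of $\Lambda_t^k$ over the orientations in use.

**Proposition 4 (Dual Form).** *Under the hypotheses of Theorem 1, w.h.p.,*

$$
f(W_T)-f(W_0)\le\frac{\eta^2}2\sum_{t<T}\Big[\operatorname{tr}(D^2\bar\Lambda_t)-\omega\langle G_t,W_t\rangle-B\operatorname{tr}(H_t-\bar\Lambda_t)_-\Big]+\varepsilon.\tag{6}
$$

*This remains true if each $V_t$ is perturbed by an adapted term that is $o(1)$ uniformly over blocks.*

*Proof of Theorem 1.* Let $\Sigma$ be feasible for Equation 3 at $W_t$. In either orientation, $\langle G_t,W_t\rangle=\operatorname{avg}_b\lambda_{t,b}|W_{t,b}|^2$. Hence the first two terms of the bracket equal $\operatorname{tr}(\bar\Lambda_t\Sigma)$. Since $0\preceq\Sigma\preceq BI$, the third is at most $\operatorname{tr}((H_t-\bar\Lambda_t)\Sigma)$. The bracket is therefore at most $\operatorname{tr}(H_t\Sigma)$. ∎

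**Conventions.** We will choose $\tau\ge1$ polynomial in $L,B,1/\varepsilon$, with $\eta\tau\le1$. The symbols $\lesssim$ and $O(\cdot)$ hide factors polynomial in $L,B,\tau,\log(1/\eta)$. For vectors, $O(\cdot)$ refers to $\|\cdot\|$. Put $\|X\|_1=\operatorname{avg}_b|X_b|$ in the active orientation, and $\|X\|_\infty=\max_b|X_b|$ over blocks in use.

The number of steps stays bounded as $N\to\infty$. All estimates below therefore hold simultaneously w.h.p., and $o(1)$ is absorbed into any power of $\eta$. The perturbation allowed in Proposition 4 changes each estimate by $o(1)$, so we omit it.

Let $\mathcal F_t$ be generated by $f$, the initial state, and $\zeta_0,\dots,\zeta_{t-1}$. Suppose a vector $X$ and an operator $Z$ are $\mathcal F_s$-measurable, with $\|X\|$ and $\operatorname{tr}(Z^\top Z)$ bounded in $N$. Chebyshev's inequality gives, for $u,v\ge s$,

$$
\langle X,\zeta_u\rangle=o(1),\qquad\langle\zeta_u,Z\zeta_v\rangle=\mathbf 1_{u=v}\operatorname{tr}Z+o(1).\tag{7}
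$$

Suppose $Y$ is centered Gaussian given $\mathcal F_s$, with covariance bounded in operator norm. Gaussian concentration and a union bound give, uniformly in $b$,

$$
\langle X_b,Y_b\rangle=o(1)|X_b|,\qquad|Y_b|^2=\mathbb E\big[|Y_b|^2\mid\mathcal F_s\big]+o(1).\tag{8}
$$

Set $\rho_{t,b}=\sigma_b(W_t)\sqrt{(1-\mu)/(1+\mu)}$. Let $K_t$ multiply block $b$ by $d_b/\rho_{t,b}$, and put $Q_t=K_tS_t$. By (A2), $K_t$ does not depend on the orientation and is Lipschitz in $W_t$.

By (A4), $\|W_{t+1}-W_t\|_\infty\lesssim\eta$. In one step, $G_t$ thus changes by $O(\eta)$, and so do $H_t,S_t,K_t$ and the block projectors in operator norm. Also,

$$
\operatorname{tr}\big((\Lambda_t^k)^2\big)\le L^4,\qquad|\lambda_{r,b}-\lambda_{s,b}|\lesssim|G_{r,b}-G_{s,b}|+|G_{s,b}|\,|W_{r,b}-W_{s,b}|.\tag{9}
$$

In particular, $\operatorname{tr}|\Lambda_{t+1}^k-\Lambda_t^k|\lesssim\eta$.

### A.2 Energy Balance

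Let $\ell=\lceil L\log(1/\eta)\rceil$, so that $\mu^\ell\le\eta$, and write $t'=t-\ell$. Define

$$
z_t=(1-\mu)\sum_{j=0}^{\ell-1}\mu^j\zeta_{t-j},\qquad\hat g_t=g^{k_t}_{t'},\qquad\theta_{t,b}=\big(1+|\hat g_{t,b}|^2/\rho_{t',b}^2\big)^{-1/2}.
$$

Let $\Theta_t$ multiply block $b$ by $\theta_{t,b}$. The *dissipation* is $\mathcal E_t=\langle K_{t'}\Theta_t\hat g_t,\hat g_t\rangle\ge0$. Put $\gamma_t=\eta+\mathcal E_t\lesssim1$.

**Lemma 5 (Step Expansion).** *For $t\ge\ell$,*

$$
DV_t=\Theta_t\big(K_{t'}\hat g_t+Q_{t'}z_t+O(\eta)\big).\tag{10}
$$

*Moreover,*

$$
\begin{aligned}
\|\Theta_t\hat g_t\|+\|DV_t-Q_{t'}z_t\|&\lesssim\sqrt{\gamma_t},\\
\|g_t-\Theta_t\hat g_t\|_1+\|DV_t-K_{t'}g_t-Q_{t'}z_t\|_1&\lesssim\gamma_t.
\end{aligned}\tag{11}
$$

*Proof.* Truncate the momentum after $\ell$ terms, and freeze the gradient, $S$ and the projector at time $t'$. This costs $O(\eta)$. By Equation 8, the frozen projector changes $S_{t'}z_t$ by $o(1)$. Thus

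$$
(1-\mu)P_tM_t=\hat g_t+S_{t'}z_t+O(\eta).
$$

Equation 8 also gives $|(\hat g_t+S_{t'}z_t)_b|=\rho_{t',b}/\theta_{t,b}+O(\eta)$, uniformly in $b$. Now apply $\big|c\,x/|x|-y\big|\le2|x-y|+\big|c-|y|\big|$ in each block, with $c=\rho_{t',b}/\theta_{t,b}$. This proves Equation 10.

In each block, $\theta|\hat g|\le\rho$ and $1-\theta\le\theta^2|\hat g|^2/\rho^2$. Hence $1-\theta\lesssim\theta|\hat g|$ and $(1-\theta)(1+|\hat g|)\lesssim\theta|\hat g|^2$. Equation 11 follows from these bounds, from $\|Q_{t'}z_t\|_\infty\lesssim1$, and from $\|g_t-\hat g_t\|\lesssim\eta$. ∎

**Lemma 6 (Energy Balance).** *For $t\ge2\ell$,*

$$
\begin{aligned}
f(W_{t+1})-f(W_t)={}&-\eta\mathcal E_t+\frac{\eta^2}2\operatorname{tr}\big((H_t-\Lambda_t)Q_tQ_t^\top\big)\\
&+\frac{\eta^2}2\big[\operatorname{tr}(D^2\Lambda_t)-\omega\langle G_t,W_t\rangle\big]+O\Big(\eta^2\sum_{j=0}^\ell\sqrt{\gamma_{t-j}}\Big).
\end{aligned}\tag{12}
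$$

*Consequently, $\sum_{\ell\le t<T}\gamma_t\lesssim1/\eta$.*

*Proof.* Put $\Lambda=\Lambda_{t'}^{k_t}$, $A=H_{t'}-\Lambda$ and $X_j=DV_{t-j}$. Active blocks of $V_t$ have unit norm, so $\langle X_0,\Lambda X_0\rangle=\operatorname{tr}(D^2\Lambda)$. By Taylor's formula, the change in $f$ is

$$
-\eta\langle G_t,X_0\rangle+\frac{\eta^2}2\big[\langle AX_0,X_0\rangle+\operatorname{tr}(D^2\Lambda)-\omega\langle G_t,W_t\rangle\big]+O(\eta^3).
$$

Tangency gives $\langle\Lambda W_t,X_0\rangle=0$. Expanding $G_t-\Lambda W_t$ at time $t'$ therefore yields

$$
\langle G_t,X_0\rangle=\langle\hat g_t,X_0\rangle-\eta\sum_{j=1}^\ell\langle AX_j,X_0\rangle+O(\eta^2).
$$

By Equations 7, 10 and 11, the first term is $\mathcal E_t+O(\eta\sqrt{\gamma_t})$.

Equation 9 implies $|\langle AX,Y\rangle|\lesssim\|X\|\|Y\|_\infty$. By Equation 11, we may thus replace $X_j$ and $X_0$ by their noise parts. The noise from before time $t'$ contributes $o(1)$, and Equation 7 evaluates the rest:

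$$
\langle AX_j,X_0\rangle=\frac{1-\mu}{1+\mu}\,\mu^j\operatorname{tr}(AQ_tQ_t^\top)+O\big(\sqrt{\gamma_t}+\sqrt{\gamma_{t-j}}\big),\qquad0\le j\le\ell.
$$

Now use $\frac{1-\mu}{1+\mu}\big(\frac12+\sum_{j\ge1}\mu^j\big)=\frac12$. Replacing $t'$ by $t$ in the traces costs $O(\eta)$, which proves Equation 12.

Every term on its right side other than $-\eta\mathcal E_t$ is $O(\eta^2)$. Summing, and using $|f|\le L$ and $T\le L/\eta^2$, proves the last claim. ∎

### A.3 Curvature Forces Dissipation

The next lemma is the main step. It shows that dissipation cancels the first trace in Equation 12 and also pays $B$ times the negative curvature.

**Lemma 7 (Dissipation Bound).** *Let $J=\lceil\tau/\eta\rceil$, $s=t-J\ge2\ell$ and $t\le T-2$. Put $\Gamma=\gamma_t+\gamma_{t+1}+J^{-1}\sum_{s\le r<t}\gamma_r$ and $\bar A_s=H_s-\bar\Lambda_s$. For a universal constant $C_1$,*

$$
\frac{\mathcal E_t+\mathcal E_{t+1}}2\ge\frac\eta2\Big[\operatorname{tr}(\bar A_sQ_sQ_s^\top)+B\operatorname{tr}(\bar A_s)_--\frac{L^{C_1}B^2}\tau\Big]-O(\eta^{1/4}\Gamma).
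$$

*Proof.* Write $K,S,Q$ for $K_s,S_s,Q_s$, and put $\Delta_r=W_r-W_s$ for $s\le r\le t+1$. By Equation 7, the vectors $Q_{r'}z_r$ at times at least $\ell$ apart are orthogonal up to $o(1)$. Equation 11 then gives

$$
\|\Delta_r\|\lesssim\eta\sqrt J+\eta\sum_{s\le u<r}\sqrt{\gamma_u}\lesssim\sqrt\Gamma.\tag{13}
$$

A *test vector* is a sum $Y=\sum_{s\le u<t}Z_u\zeta_u$ with $\mathcal F_s$-measurable coefficients satisfying $\|Z_u\|_{\rm op}\lesssim\eta$. Equation 8 gives $\|Y\|_\infty\lesssim\sqrt\eta$. Only finitely many test vectors will be used. At time $r$, write $X\approx X'$ if, for each of them,

$$
|\langle X-X',Y\rangle|\lesssim\eta^{1/4}(\Gamma+\gamma_r).
$$

A sufficient condition is $\|X-X'\|_1\lesssim\eta^{-1/4}(\Gamma+\gamma_r)$. We use $\Gamma\ge\eta$ throughout.

**Step 1: linearizing the gradient.** Call a block *heavy* if $|G_{s,b}|>\eta^{-1/4}$. Heavy blocks have total weight $O(\eta^{1/2})$. Let $A^k$ be $H_s-\Lambda_s^k$ with the multipliers of heavy blocks set to zero, so that $\|A^k\|_{\rm op}\lesssim\eta^{-1/4}$. We claim that

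$$
g_r\approx A^{k_r}\Delta_r.\tag{14}
$$

On heavy blocks, Equations 11 and 13 and Cauchy–Schwarz bound the $\|\cdot\|_1$ norm of both sides by $O(\gamma_r+\eta^{1/4}\sqrt{\Gamma+\gamma_r})$. This meets the sufficient condition. On the other blocks, with $k=k_r$,

$$
g_r-A^k\Delta_r=g_s^k-(\Lambda_r^k-\Lambda_s^k)W_s-(\Lambda_r^k-\Lambda_s^k)\Delta_r+(G_r-G_s-H_s\Delta_r).
$$

The first term is $\mathcal F_s$-measurable, so its inner product with $Y$ is $o(1)$. The second also contributes $o(1)$, because $\max_b|\langle W_{s,b},Y_b\rangle|=o(1)$. The third has $\|\cdot\|_1$ norm $O(\eta^{-1/4}\Gamma)$ by Equation 9. The fourth is $O(\Gamma)$. This proves the claim.

**Step 2: a linear recursion.** We have $\|(K_{r'}-K)g_r\|_1\lesssim\sqrt{\Gamma\gamma_r}$. We also have $(Q_{r'}-Q)z_r\approx0$. Indeed, if $r'<s$, this vector is $O(\eta)$. Otherwise it shares at most $\ell$ noise terms with $Y$, and Equation 7 bounds their inner product by $O(\eta\sqrt\Gamma)$. Equations 1, 11 and 14 now give

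$$
(\Delta_{r+1}-\Delta_r)/\eta\approx-KA^{k_r}\Delta_r-Qz_r.
$$

Let $A$ be the average of $A^k$ over the orientations in use, and put $\tilde A=K^{1/2}AK^{1/2}$. To remove rotation and momentum, define the $\mathcal F_r$-measurable vector

$$
x_r=K^{-1/2}\Big[\Delta_r-\frac\eta2K(A^{k_r}-A)\Delta_r-\frac{\eta\mu}{1-\mu}Qz_{r-1}\Big].
$$

The operator $A^{k_r}-A$ changes sign at each step, and $z_r+\frac\mu{1-\mu}(z_r-z_{r-1})=\zeta_r+O(\eta)$. With $U=I-\eta\tilde A$, it follows that

$$
(x_{r+1}-Ux_r)/\eta\approx-K^{1/2}S\zeta_r,\qquad\tilde Ax_r\approx K^{1/2}A\Delta_r.\tag{15}
$$

The new errors come from $(A^{k_r}-A)(\Delta_{r+1}-\Delta_r)$ and $\tilde A(x_r-K^{-1/2}\Delta_r)$. Their norms are $O(\eta^{3/4}+\sqrt{\eta\Gamma})$, which meets the sufficient condition.

**Step 3: testing against the linear response.** Fix $\beta\ge1$, to be chosen below. Let $\varphi_j(a)=(1-\eta a)^j$ if $|a|\le\tau$ and $(1-\eta a)^{2j}\le1+2\beta$, and let $\varphi_j(a)=0$ otherwise. Define

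$$
\psi(a)=\eta a^2\sum_{j=0}^{J-1}\varphi_j(a)^2,\qquad\Omega=K^{1/2}S^2K^{1/2},
$$

$$
Y_r=-\eta\tilde A\,U^{t-r}\sum_{s\le u<r}\varphi_{t-1-u}(\tilde A)K^{1/2}S\zeta_u\qquad(s\le r\le t).
$$

Since $t-r\le t-1-u$, the cutoff in $\varphi$ also bounds the factor $U^{t-r}$. Thus $Y_r$ and $\tilde AY_r$ are test vectors.

Pair the first relation of Equation 15 with $\tilde AY_{r+1}$. The difference $UY_{r+1}-Y_r$ involves only $\zeta_r$, so Equation 7 gives

$$
\langle\tilde Ax_{r+1},Y_{r+1}\rangle-\langle\tilde Ax_r,Y_r\rangle=\eta^2\operatorname{tr}\big(\Omega\tilde A^2\varphi_{t-1-r}(\tilde A)^2\big)+O\big(\eta^{5/4}(\Gamma+\gamma_r)\big).
$$

Sum over $r$, using $Y_s=0$, and compute $\|Y_t\|^2$ by Equation 7:

$$
\langle\tilde Ax_t,Y_t\rangle=\eta\operatorname{tr}(\Omega\psi(\tilde A))+O(\eta^{1/4}\Gamma),\qquad\|Y_t\|^2=\eta\operatorname{tr}(\Omega\psi(\tilde A))+o(1).
$$

For $r\in\{t,t+1\}$, put $v_r=K_{r'}^{1/2}\Theta_r\hat g_r$. Then $\mathcal E_r\ge\|v_r\|^2\ge2\langle v_r,Y_t\rangle-\|Y_t\|^2$. Equations 11, 14 and 15 give $(v_t+v_{t+1})/2\approx\tilde Ax_t$. Hence

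$$
(\mathcal E_t+\mathcal E_{t+1})/2\ge\eta\operatorname{tr}(\Omega\psi(\tilde A))-O(\eta^{1/4}\Gamma).\tag{16}
$$

**Step 4: a scalar inequality.** For every real $a$,

$$
2\psi(a)\ge a+\beta a_--(\beta^2+\beta a^2)/\tau.\tag{17}
$$

There are three cases.

- If $0\le a\le\tau$, the geometric sum gives $2\psi(a)\ge a(1-e^{-2a\tau})\ge a-1/\tau$.
- If $-\tau\le a<0$, let $J'$ be the number of nonzero terms. Then
$$2\psi(a)=2|a|\frac{(1+\eta|a|)^{2J'}-1}{2+\eta|a|}\ge|a|\min(\beta,\tau|a|)\ge\beta|a|-\beta^2/\tau.$$
- If $|a|>\tau$, the right side of Equation 17 is negative.

We have $\operatorname{tr}(\Omega\tilde A)=\operatorname{tr}(AQQ^\top)$. The min–max principle gives $\operatorname{tr}(\Omega\tilde A_-)\ge\lambda_{\min}(\Omega)\lambda_{\min}(K)\operatorname{tr}A_-$. Choose $\beta$ to be $B$ times a fixed power of $L$, large enough that $\beta\operatorname{tr}(\Omega\tilde A_-)\ge B\operatorname{tr}A_-$.

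By Equation 9, $\operatorname{tr}(\Omega\tilde A^2)$ is bounded by a power of $L$, and $\operatorname{tr}|A-\bar A_s|\lesssim\eta^{1/4}$. Substituting Equation 17 into Equation 16 proves the lemma. ∎

### A.4 Summation

*Proof of Proposition 4.* Sum Equation 12. The first $2\ell$ steps change $f$ by $O(\eta)$. By Cauchy–Schwarz and $\sum_t\gamma_t\lesssim1/\eta$, the error terms sum to $O(\sqrt\eta)$. Pairing consecutive steps replaces $\Lambda_t$ by $\bar\Lambda_t$, at total cost $O(\eta)$.

Bound $\sum_t\mathcal E_t$ from below by Lemma 7. The traces involving $Q_sQ_s^\top$ cancel. The $O(J+\ell)$ boundary terms contribute $O(\eta)$. The values of $\Gamma$ sum to $O(1/\eta)$, so their contribution is $O(\eta^{1/4})$. Thus Equation 6 holds with error

$$
L^{C_1+1}B^2/\tau+O(\eta^{1/4}).
$$

Take $\tau=2L^{C_1+1}B^2/\varepsilon$. All hidden factors are polynomial, so the second term is at most $\varepsilon/2$ once the exponent $C$ in Theorem 1 is large enough. ∎

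## B PROOFS FOR RANDOM LANDSCAPES

In both models, the iterates stay in the product of unit balls. There (A1) holds w.h.p., because a standard Gaussian tensor of fixed order and side at most $N$ has injective norm $O(\sqrt N)$.

### B.1 Balance of Neurons

Let $W_t^\circ$ follow Equation 1 with the same noise and initialization, but with each whole layer treated as one block. It has the same squared layer norms $q_{t,i}$ as $W_t$.

**Lemma 8 (Balance).** *For any fixed number of steps, $\|W_t-W_t^\circ\|=o(1)$. The sequence $W_t^\circ$ satisfies (A4) and follows Equation 1 up to the perturbation allowed in Proposition 4. Its multipliers are constant within each layer up to a uniform $o(1)$.*

*Proof.* The joint law of the finitely many vectors $W_t^\circ$, $\nabla f(W_t^\circ)$ and $M_t^\circ$ is invariant under orthogonal transformations of the entries of each layer. Apply a uniformly random such transformation. By concentration on the sphere and a union bound, the Gram matrix of these vectors in every row and column equals their Gram matrix in the layer, up to $o(1)$.

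The fresh noise $\sigma\zeta_t$ keeps the projected momentum of each layer at root mean square at least $\sigma-o(1)$. Hence blockwise and layerwise updates agree up to a uniform $o(1)$. This proves the last two claims.

The projectors orthogonal to vectors $w$ and $w^\circ$ differ by at most $|w-w^\circ|/|w^\circ|$. Also, $\big|x/|x|-y/|y|\big|\le2|x-y|/|y|$. Therefore $\|V_t-V_t^\circ\|$ is at most a constant times $\|W_t-W_t^\circ\|+\|M_t-M_t^\circ\|$, plus $o(1)$. The first claim follows by induction, since $\nabla f$ is Lipschitz. ∎

We may thus work with $W_t^\circ$. Put $w_i=d_i^2-\omega q_{t,i}$, which is nonnegative for small $\eta$. The bracket in Equation 6 becomes

$$
\sum_i\pi_iw_i\lambda_i-B\operatorname{tr}\big(\nabla^2f(W_t^\circ)-\Lambda\big)_-+o(1).\tag{18}
$$

Here $\Lambda$ equals $\lambda_i$ on layer $i$, and the $\lambda_i$ are bounded independently of $\eta$.

### B.2 Uniform Hessian Spectra

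Fix $W$ with squared layer norms $q$, and restrict the Hessian to directions orthogonal to each layer of $W$. This removes $m$ dimensions, so it changes $\operatorname{tr}(\nabla^2f-\Lambda)_-$ by $o(1)$. Differentiating the covariance identifies the law of the restriction.

**Spin glasses.** It is a symmetric Gaussian matrix with independent entries. The off-diagonal variance between layers $i$ and $j$ is $s_{ij}/N$, where $s_{ij}=\partial_i\partial_j\xi(q)/(\pi_i\pi_j)$. We use the vector Dyson equation (Shlyakhtenko, 1996; Ajanki et al., 2019). After subtracting $\Lambda$, the spectral law converges to $\nu=\sum_i\pi_i\nu_i$, where the $\nu_i$ are compactly supported probability measures. Their transforms $\chi_i(z)=\int(x+z)^{-1}\nu_i(dx)$ satisfy, for large $z>0$,

$$
1/\chi_i=z-\lambda_i-\sum_js_{ij}\pi_j\chi_j.\tag{19}
$$

**Random equations.** Given the values $F_j(W)$, the restriction is

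$$
\xi'(q)Z^\top Z/N+\sqrt{2f(W)\xi''(q)}\,X.
$$

Here $Z$ is a standard Gaussian matrix with $\lfloor\alpha N\rfloor$ rows, and $X$ is an independent GOE matrix with off-diagonal variance $1/N$. Its limiting spectral law is the free convolution of a Marchenko–Pastur law and a semicircle law. The left edge is the continuous function $e(q,f(W))$ of Equation 5 (see Montanari & Subag, 2023, Sections 4.1 and 7.2). Let $\nu$ be this law shifted by $-\lambda$.

In both cases, put $\Psi=\int x_-\,d\nu$. This is continuous in $\lambda$, $q$ and, in the second model, $f(W)$.

**Lemma 9 (Uniformity).** *W.h.p., $\operatorname{tr}(\nabla^2f(W)-\Lambda)_-=\Psi+o(1)$, uniformly over bounded $\lambda$ and over $W$ in the product of unit balls.*

*Proof.* At fixed $W$ and $\lambda$, the restricted trace is an $O(1/N)$-Lipschitz function of the standard Gaussian entries. In the second model, we condition on the values $F_j(W)$, with $f(W)\le L$, and take a Lipschitz extension from the set $\|Z\|_{\rm op}\le C\sqrt N$. W.h.p. this set contains the matrices $Z$ at all points simultaneously.

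The mean converges to $\Psi$, uniformly over the compact parameter range. A fixed deviation has probability at most $2e^{-cN^2}$. A net of fixed mesh in $(W,\lambda)$ has $e^{O(N)}$ points. Take a union bound, extend from the net by (A1), and let the mesh tend to zero. ∎

### B.3 Spin Glasses

*Proof of Theorem 2.* We first show that, for $w\ge0$,

$$
\Psi=0\quad\Longrightarrow\quad\sum_i\pi_iw_i\lambda_i\le-2\mathfrak a(q,w).\tag{20}
$$

If $\Psi=0$, every $\nu_i$ is supported on $[0,\infty)$. Then $\chi_i(z)>0$, and Equation 19 extends analytically to all $z>0$. Multiply it by $\pi_iw_i$ and sum. Symmetry of $s$ and the AM–GM inequality give

$$
\sum_i\pi_iw_i(z-\lambda_i)=\sum_i\pi_i\Big[\frac{w_i}{\chi_i}+\chi_i\sum_js_{ij}\pi_jw_j\Big]\ge2\mathfrak a(q,w).
$$

Letting $z\downarrow0$ proves Equation 20.

Fix $\delta>0$. On the compact set of parameters $(\lambda,q,w)$ where $\sum_i\pi_iw_i\lambda_i\ge-2\mathfrak a+\delta$, the continuous function $\Psi$ has a positive minimum. By Lemma 9, for some $B$ independent of $\eta$, Equation 18 is therefore at most $-2\mathfrak a(q,w)+\delta+o(1)$.

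Apply Proposition 4 to each stage. The momentum at the start of each stage is bounded w.h.p., so (A3) holds after enlarging $L$. As $\eta\to0$, the sum $\eta^2\sum_t\mathfrak a(q_t,w_t)$ converges to $\mathbb A(\Phi)$. Since $f(W_0)=o(1)$ and $\delta$ is arbitrary, the first claim follows.

Any increasing $C^1$ path in $[0,1]^m$ can be approximated, uniformly together with its derivative, by a piecewise linear path in $(0,1)^m$ with positive slopes. Realize this path by taking $\omega=0$ and $d_i^2$ equal to the slopes. Continuity of $\mathfrak a$ gives the second claim. ∎

### B.4 Random Equations

*Proof of Theorem 3.* Here $\Psi>0$ whenever $\lambda>e(q,f)$. The same compactness argument bounds Equation 18 by $w\,e(q,f)+\delta+o(1)$ for large $B$. Write $f_t=f(W_t^\circ)$ and apply Proposition 4 to each of the finitely many time intervals. For any $\varepsilon'>0$ and small enough $\eta$, w.h.p.,

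$$
f_{t_2}-f_{t_1}\le\frac12\sum_{t_1\le t<t_2}e(q_t,f_t)(q_{t+1}-q_t)+\varepsilon'\qquad\text{for all }t_1<t_2\le T.
$$

By Equation 5, $e$ is nonincreasing in its second argument. Let $t_1$ be the last time with $f_t\le y(q_t)$, or $0$ if there is none. After $t_1$ we have $e(q_t,f_t)\le e(q_t,y(q_t))$. Comparing the sum with the integral that defines $y$ gives, for small $\eta$,

$$
f_T-y(q_T)\le\max\{f_0-y(q_0),0\}+2\varepsilon'.
$$

Finally, $f_0=\alpha\xi(q_0)/2+o(1)$, so the maximum is small when $q_0$ is small. Since $1-q_T\le\eta^2$, the theorem follows from Lemma 8. ∎
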